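# Welfare Optimization with Peer Effects on Spatial Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When households are placed in apartments or employees in offices, each person cares about both the place and the neighbors. Qiu et al. gave a polynomial-time approximation scheme for maximizing welfare in this setting. They assume a fixed number of types of people, each type sharing one non-negative utility function. We give a short proof under the same assumptions on preferences. Their dynamic program is replaced by one polynomial identity, evaluated by the distributive law.

Their stated hypothesis on the network, bounded local treewidth, is too weak unless **P** = **NP**. We prove the theorem under either of two hypotheses: (i) a layering is available in which any bounded number of consecutive layers has bounded treewidth, which is what their argument uses; or (ii) the network has subexponential growth. Together these cover all five graph families they list, including planar graphs, apex-minor-free graphs, and civilized graphs in any fixed dimension.

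## 1 Introduction

Assignments of housing, offices and dormitory rooms involve *peer effects*: the value of a position depends on who occupies the positions nearby [18]. Qiu, Rosenkrantz, Jackson, Levin, Ravi, Stearns and Marathe [16] model this as the *position allocation problem*. Their main result is a polynomial-time approximation scheme (PTAS) for welfare maximization on spatial networks. It rests on an exact algorithm for graphs of bounded treewidth, which takes up most of the proof.

This paper (i) gives a short proof of the exact algorithm, (ii) corrects the hypothesis on the network, and (iii) derives the PTAS for every graph family listed in [16]. Our Theorems 4.1 and 4.2 and Corollary 4.3 carry the same numbers as their counterparts. All comments on [16] refer to its manuscript version.

**The Position Allocation Problem.** Players are placed on distinct vertices of a graph. A player's utility depends on its vertex and on the number of its neighbors of each type. The goal is to maximize the sum of the utilities. Throughout, the number of types is fixed, and players of one type have the same non-negative utility function.

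### Main Results

**The scope of the theorem.** Theorem 4.2 of [16] is stated for all classes of bounded local treewidth. We do not prove that literal statement, because it is false unless **P** = **NP** (Proposition 3.1). We prove it for every class with *thin layers*, the property on which the original proof relies. We also prove it for every class of *subexponential growth*. This second case covers the civilized graphs, on which the original proof can fail.

**Optimal allocation from one identity.** A utility depends on a whole neighborhood, which may be large. The key observation is that all neighbor counts are the exponents of a single product with one monomial per *edge*. Utilities can be substituted for these exponents one vertex at a time. On graphs of bounded treewidth, each substitution involves only a bounded number of vertices.

The exponents hold the same information as the "signatures" of [16], but polynomial multiplication now does all the bookkeeping. The proof has one step, repeated at every vertex. It needs none of the following parts of the original argument:

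- the division into inherited, originating and hidden vertices;
- the three operations on signatures, and the notions of validity and realizability;
- the two families of tables, and the separate cases for leaves, nodes with one or two children, and the root;
- a second version of the algorithm for the welfare of a vertex subset.

Vacant positions and position-dependent utilities require no extra work.

**Near-optimal allocation.** On classes with thin layers or subexponential growth, the PTAS follows from the exact algorithm by Baker's averaging argument [3]. Appendix VI credits the earlier ideas we use. Appendices VII–IX contain the complete proofs.

## 2 Position Allocation under Peer Effects

**Players and graphs.** Let $G=(V,E)$ be a simple graph with $N$ vertices. There are $n_j$ players of type $j$, for $j=1,\dots,q$, where $q$ is fixed and $\sum_j n_j\le N$.

**Position allocations.** Players of one type are interchangeable, so we describe an allocation by a **labeling** $x:V\to\{0,1,\dots,q\}$. The label $0$ marks a vacant vertex. A labeling is a **profile** if it uses each label $j\ge1$ exactly $n_j$ times. The **count vector** $C_v(x)\in\mathbb N^q$ has as its $j$th entry the number of neighbors of $v$ labeled $j$.

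**Utility computation.** A type-$j$ player on a vertex $v$ with count vector $c$ receives a non-negative rational utility $u_j(v,c)$, computable in polynomial time. Nothing else is assumed about $u_j$. This is the class UNIFORM of [16]. We put $u_0=0$.

**Definition 2.1 (Welfare Maximization).** *Find a profile $x$ that maximizes*
$$\mathrm{SW}(x)=\sum_{v\in V}u_{x(v)}\bigl(v,C_v(x)\bigr).$$
*The maximum is denoted by* $\mathrm{OPT}$.

## 3 Intractability under Bounded Local Treewidth

Let $B(v,\rho)$ be the set of vertices within distance $\rho$ of $v$. A class has **bounded local treewidth** if, in all its graphs, the treewidth of the subgraph induced by $B(v,\rho)$ is bounded by a function of $\rho$ alone. This condition does not suffice for a PTAS.

**Proposition 3.1.** *The graphs of maximum degree 3 have bounded local treewidth. Unless* **P** = **NP**, *welfare maximization has no PTAS on them, even for $q=2$.*

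**Remark.** Section XII.2 of [16] infers from bounded local treewidth that a bounded number of consecutive breadth-first layers has bounded treewidth. The inference is valid for minor-closed classes, but not in general, as Eppstein notes [11, Section 9]. For example, search the grid $\{0,\dots,a\}^3$ from the origin. Layers $a-1$ and $a$ induce a triangular piece of the hexagonal lattice, whose treewidth grows with $a$. This grid is $(1,1)$-civilized in the sense defined below, so civilized graphs need another argument.

## 4 Allocations for Spatial Positions

### 4.1 Capturing spatial proximity

A **layering** assigns an integer, its layer, to each vertex, so that the layers of adjacent vertices differ by at most one. We consider two conditions on a class of graphs.

- **Thin layers.** There is a function $h$ such that each graph in the class has a layering in which any $k$ consecutive layers induce a subgraph of treewidth at most $h(k)$. The layering is supplied with the input or computable in polynomial time.
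- **Subexponential growth.** There is an integer-valued function $g$ with $g(\rho)^{1/\rho}\to1$ such that $|B(v,\rho)|\le g(\rho)$ for all $v$ and $\rho$ in every graph of the class.

Each condition implies bounded local treewidth.

A graph is **$(r,s)$-civilized** in dimension $d$ if its vertices can be placed in $\mathbb R^d$ at pairwise distance at least $s$, with adjacent vertices at distance at most $r$. A **$\lambda$-precision unit disk graph** is an intersection graph of unit disks whose centers are at least $\lambda$ apart. An **apex graph** is a graph that can be made planar by deleting one vertex.

### 4.2 Near-optimal solutions for spatial position allocation

**Approach overview.** We first solve the problem exactly on graphs of bounded treewidth. We then solve it on several subgraphs of bounded treewidth, chosen so that every vertex keeps its whole neighborhood in most of them, and return the best profile found.

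**Theorem 4.1.** *For fixed $q$ and $w$, a profile of maximum welfare can be found in polynomial time on graphs of treewidth at most $w$.*

**Theorem 4.2.** *Fix $q$, $\epsilon>0$, and a class of graphs with thin layers or with subexponential growth. On this class, a profile of welfare at least $(1-\epsilon)\,\mathrm{OPT}$ can be found deterministically in polynomial time.*

**Corollary 4.3.** *The conclusion of Theorem 4.2 holds for every minor-closed class of bounded local treewidth, and for each of the following classes:*

1. *$(r,s)$-civilized graphs in dimension $d$, for fixed $r,s>0$ and $d$;*
2. *planar graphs;*
3. *graphs of bounded genus;*
4. *$\lambda$-precision unit disk graphs, for fixed $\lambda>0$;*
5. *graphs that exclude a fixed apex graph as a minor.*

*No embedding or geometric layout has to be supplied.*

## 5 Concluding Remarks

The two hypotheses on preferences enter at separate points. A fixed number of types keeps the number of variables in each polynomial bounded. Non-negativity is used only in the final averaging, so Theorem 4.1 also holds for utilities of either sign. By Proposition 3.1, subexponential growth cannot be relaxed to exponential growth unless **P** = **NP**. We do not address the question in [16] of allowing different utility functions within a type.

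## References

[1] S. M. Aji and R. J. McEliece. The generalized distributive law. *IEEE Transactions on Information Theory*, 46(2):325–343, 2000.

[2] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

[4] U. Bertelè and F. Brioschi. *Nonserial Dynamic Programming*. Academic Press, 1972.

[5] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.

[6] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2):358–372, 2005.

[7] R. Dechter. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, 113:41–85, 1999.

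[8] A. Deligkas, E. Eiben, and T.-L. Goldsmith. The parameterized complexity of welfare guarantees in Schelling segregation. arXiv:2201.06904, 2022.

[9] Z. Dvořák and A. Lahiri. Approximation schemes for bounded distance problems on fractionally treewidth-fragile graphs. arXiv:2105.01780, 2021.

[10] E. Elkind, J. Gan, A. Igarashi, W. Suksompong, and A. A. Voudouris. Schelling games on graphs. arXiv:1902.07937, 2019.

[11] D. Eppstein. Diameter and treewidth in minor-closed graph families. *Algorithmica*, 27(3):275–291, 2000. arXiv:math/9907126.

[12] M. Grohe. Local tree-width, excluded minors, and approximation algorithms. *Combinatorica*, 23(4):613–632, 2003. arXiv:math/0001128.

[13] H. B. Hunt III, M. V. Marathe, V. Radhakrishnan, S. S. Ravi, D. J. Rosenkrantz, and R. E. Stearns. NC-approximation schemes for NP- and PSPACE-hard problems for geometric graphs. *Journal of Algorithms*, 26(2):238–274, 1998.

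[14] D. Knop, M. Koutecký, T. Masařík, and T. Toufar. Simplified algorithmic metatheorems beyond MSO: Treewidth and neighborhood diversity. arXiv:1703.00544, 2017.

[15] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society*, 9(2):253–275, 2007.

[16] Z. Qiu, D. J. Rosenkrantz, M. O. Jackson, S. A. Levin, S. S. Ravi, R. E. Stearns, and M. V. Marathe. Welfare optimization for resource allocation with peer effects. *PNAS Nexus*, 4(9):pgaf298, 2025.

[17] Z. Qiu, A. Yuan, C. Chen, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns, and A. Vullikanti. Assigning agents to increase network-based neighborhood diversity. In *Proceedings of AAMAS*, pages 600–608, 2023.

[18] T. C. Schelling. Dynamic models of segregation. *Journal of Mathematical Sociology*, 1(2):143–186, 1971.

[19] A. D. Scott and G. B. Sorkin. Polynomial constraint satisfaction, graph bisection, and the Ising partition function. arXiv:cs/0604079, 2006.

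[20] M. Shahverdikondori, S. Elahi, P. Thiran, and N. Kiyavash. Neighborhood-aware graph labeling problem. arXiv:2602.08098, 2026.

[21] D. Tarlow, K. Swersky, R. S. Zemel, R. P. Adams, and B. J. Frey. Fast exact inference for recursive cardinality models. arXiv:1210.4899, 2012.

# Appendix

## VI Related Work

### VI.1 Welfare maximization with peer effects

The closest work is [16], from which we take the model, the results, and the two-stage plan of the proof. We know of no other proof for its general utility functions.

Elkind et al. [10] maximize Schelling welfare on trees, and Deligkas, Eiben and Goldsmith [8] do so on graphs of bounded treewidth. Qiu et al. [17] treat a diversity objective with two types on bounded-treewidth and planar graphs. Each of these concerns a particular utility function. Knop et al. [14] handle local and global cardinality constraints on graphs of bounded treewidth through a constraint satisfaction formulation. Shahverdikondori et al. [20] give a PTAS for arbitrary non-negative neighborhood rewards on planar graphs. They require bounded degree and do not prescribe how often each label is used.

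### VI.2 Techniques

**Elimination.** Eliminating variables over a semiring is classical [1, 4, 7]. Scott and Sorkin [19] use polynomial-valued scores to track global quantities, such as the size of one side of a cut. Tarlow et al. [21] handle functions of counts by convolution. Our edge product is a labeled version of the familiar generating function $\prod_{vv'\in E}(1+z_vz_{v'})$ for degree sequences of subgraphs. Our contribution is to combine these devices, giving each vertex its own variables and substituting its utility for them when it is eliminated.

**Decompositions.** The decompositions in Appendix IX are not new. Shifting is due to Baker [3]. Its extension to minor-closed classes of bounded local treewidth is due to Eppstein [11]; see also [12, Lemma 5.1]. Hunt et al. [13] apply shifting to geometric graphs. For subexponential growth we use the partition of Calinescu, Karloff and Rabani [6] with the volume-ratio analysis of Mendel and Naor [15], made deterministic by a coloring. Lemma IX.1 is a neighborhood version of fractional treewidth-fragility; compare [9].

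## VII Proof of the Result in Section 3

**Proof of Proposition 3.1.** In a graph of maximum degree 3, a ball of radius $\rho$ has at most $3\cdot2^\rho$ vertices. Hence the class has bounded local treewidth.

Let $u_1(v,c)=c_2$ and $u_2(v,c)=c_1$, and take $n_1+n_2=N$. The welfare of a profile is twice the size of the cut between the two types. Running a PTAS for each $n_1=1,\dots,N-1$ and keeping the best result would give a PTAS for Maximum Cut on graphs of maximum degree 3. No such scheme exists unless **P** = **NP** [2]. ∎

## VIII Proof for Graphs with Bounded Treewidth

We use one standard fact. For fixed $w$, given a graph $G$ of treewidth at most $w$, one can compute in polynomial time a supergraph $G^+$ on $V$ and an order $v_1,\dots,v_N$ with this property: *the later neighbors of each vertex in $G^+$ form a clique of at most $w$ vertices.* To obtain them, compute a rooted tree decomposition of width at most $w$ [5], make each bag a clique, and list the vertices by non-increasing depth of their highest bag.

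**Proof of Theorem 4.1.** We use formal polynomials whose coefficients are $0$ or symbols $t^a$ with $a\in\mathbb Q$, subject to
$$t^a\cdot t^b=t^{a+b},\qquad t^a+t^b=t^{\max(a,b)}.$$
These are the max-plus rules, so the commutative, associative and distributive laws hold. The variables are $y_j$ and $z_{v,j}$, for $v\in V$ and $1\le j\le q$. Write $y_0=z_{v,0}=1$ and $z_v^c=\prod_{j=1}^q z_{v,j}^{c_j}$.

**The identity.** For an edge $vv'$, let $P_{vv'}(x)=z_{v,x(v')}\,z_{v',x(v)}$. Each end records the label of the other, so for every labeling $x$,
$$\prod_{e\in E}P_e(x)=\prod_{v\in V}z_v^{C_v(x)}. \tag{1}$$

A *factor* is a polynomial that depends on the labeling $x$. It *involves* $v$ if it depends on $x(v)$ or contains a variable $z_{v,j}$. For a factor $F$, define $T_vF$ as follows:

> For each $j\in\{0,\dots,q\}$, set $x(v)=j$ and, in every term of $F$, replace the part $z_v^c$ (possibly with $c=0$) by $y_j\,t^{u_j(v,c)}$. Add the $q+1$ results.

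The factor $T_vF$ does not involve $v$. The operator $T_v$ is additive, so applying all the operators to (1) gives
$$T_{v_N}\cdots T_{v_1}\prod_{e\in E}P_e=\sum_{\text{labelings }x}t^{\mathrm{SW}(x)}\prod_{v\in V}y_{x(v)}. \tag{2}$$
The coefficient of $y_1^{n_1}\cdots y_q^{n_q}$ in (2) is $t^{\mathrm{OPT}}$.

**The evaluation.** By the distributive law,
$$T_v(FF')=(T_vF)\,F'\qquad\text{whenever $F'$ does not involve $v$.} \tag{3}$$
Start with the list of all edge factors $P_e$. For $i=1,\dots,N$, remove from the list the factors that involve $v_i$, multiply them, apply $T_{v_i}$, and put the result on the list. (An empty product is $1$.) By (3), the product of the final list is (2).

**The running time.** By induction, the vertices involved in any listed factor form a clique of $G^+$ among the vertices not yet processed. This holds for the edge factors. At step $i$, the removed factors therefore involve only $v_i$ and its later neighbors. The new factor involves only those later neighbors, which form a clique.

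So every factor we compute, including each partial product, involves at most $w+1$ vertices. It is a table of at most $(q+1)^{w+1}$ polynomials in at most $q(w+2)$ variables. Each $P_e$ and each $T_v$ is used once. Hence every variable has degree at most $N$, and every exponent of $t$ is a sum of at most $N$ utility values. Each polynomial thus has at most $(N+1)^{q(w+2)}$ terms, each of polynomial bit length. We perform at most $|E|+N$ multiplications and $N$ substitutions, so (2) is computed in polynomial time.

**The profile.** Keeping only the summand $j$ in $T_v$ restricts the sum in (2) to labelings with $x(v)=j$. Fix the labels one at a time, each time choosing a label for which the coefficient remains $t^{\mathrm{OPT}}$. This gives an optimal profile after at most $(q+1)N$ further evaluations. ∎

## IX Proofs for Spatial Networks

### IX.1 Subgraphs that keep most neighborhoods

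A vertex is **intact** in a spanning subgraph of $G$ if the subgraph contains all its edges.

**Lemma IX.1.** *Fix $\epsilon>0$ and a class with thin layers or subexponential growth. For each graph in the class, one can compute in polynomial time spanning subgraphs $H_1,\dots,H_m$ such that every vertex is intact in at least $(1-\epsilon)m$ of them. Their treewidth is bounded by a constant depending only on $\epsilon$ and the class.*

**Proof.** *Thin layers.* Let $m=\lceil2/\epsilon\rceil$. Obtain $H_i$ by deleting the edges between layers $a$ and $a+1$ for all $a\equiv i\pmod m$. Each component of $H_i$ lies in $m$ consecutive layers, so $H_i$ has treewidth at most $h(m)$. A vertex in layer $a$ is intact unless $i\equiv a$ or $i\equiv a-1 \pmod m$.

*Subexponential growth.* Choose an integer $R\ge1$ with $g(R+1)^{-2/R}\ge1-\epsilon$. Greedily color $V$ with $M=g(2R+2)$ colors so that distinct vertices within distance $2R+2$ get different colors. Then no color repeats in a ball of radius $R+1$.

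Form one subgraph for each radius $\rho\in\{1,\dots,R\}$ and each of the $M!$ orders of the colors. The *leader* of $v$ is the vertex of $B(v,\rho)$ whose color comes first. Keep an edge if its ends have the same leader. Each component lies within distance $R$ of its leader, so it has at most $g(R)$ vertices.

Fix $v$ and write $b_\rho=|B(v,\rho)|$. If $v'$ is $v$ or a neighbor of $v$, then
$$B(v,\rho-1)\subseteq B(v',\rho)\subseteq B(v,\rho+1).$$
So if the first vertex of $B(v,\rho+1)$ lies in $B(v,\rho-1)$, it is the leader of every such $v'$, and $v$ is intact. This happens for a fraction $b_{\rho-1}/b_{\rho+1}$ of the orders. By the inequality of arithmetic and geometric means, the fraction of subgraphs in which $v$ is intact is at least
$$\frac1R\sum_{\rho=1}^R\frac{b_{\rho-1}}{b_{\rho+1}}\ \ge\ \Bigl(\frac{b_0\,b_1}{b_R\,b_{R+1}}\Bigr)^{1/R}\ \ge\ g(R+1)^{-2/R}\ \ge\ 1-\epsilon. \qquad ∎$$

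### IX.2 The approximation scheme

**Proof of Theorem 4.2.** Take $H_1,\dots,H_m$ from Lemma IX.1. Consider the instance on $H_i$ with the same players, in which all utilities at non-intact vertices are set to zero. Let $\mathrm{SW}_i$ be its welfare function. An intact vertex has the same count vector in $H_i$ as in $G$. So $\mathrm{SW}_i(x)$ is the part of $\mathrm{SW}(x)$ earned at the vertices intact in $H_i$.

By Theorem 4.1, compute a profile $x_i$ that maximizes $\mathrm{SW}_i$. Return the $x_i$ with the largest welfare in $G$. Let $x^*$ be an optimal profile for $G$. Since utilities are non-negative,
$$\max_i\mathrm{SW}(x_i)\ \ge\ \frac1m\sum_i\mathrm{SW}_i(x_i)\ \ge\ \frac1m\sum_i\mathrm{SW}_i(x^*)\ \ge\ (1-\epsilon)\,\mathrm{SW}(x^*).$$
The last inequality holds because each vertex is counted in at least $(1-\epsilon)m$ of the sums. ∎

### IX.3 The graph families

**Proof of Corollary 4.3.** A minor-closed class of bounded local treewidth has thin layers. To see this, layer each component by distance from a root, and take $k$ consecutive layers of that component. Delete the later layers, and contract the earlier ones, if any, to a single vertex. The result belongs to the class, has radius at most $k$, and contains the $k$ layers as a subgraph. Its treewidth is therefore bounded by a function of $k$.

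Eppstein [11, Theorem 1] proved that a minor-closed class has bounded local treewidth if and only if it omits some apex graph. This gives item 5. It also gives items 2 and 3: planar graphs omit the apex graph $K_5$, and by Euler's formula, graphs of bounded genus omit the apex graph $K_{3,a}$ for large $a$.

For item 1, consider the open Euclidean balls of radius $s/2$ around the vertices of $B(v,\rho)$. They are disjoint and lie in a ball of radius $\rho r+s/2$. Comparing volumes gives $|B(v,\rho)|\le(1+2\rho r/s)^d$, so the class has subexponential growth. Item 4 is a special case, with $d=2$, $r=2$ and $s=\lambda$. Both constructions in Lemma IX.1 use only distances in the graph, so no layout is needed. ∎
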